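# A decidability dichotomy for Epistemic Strategy Logic with rational indistinguishability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Epistemic Strategy Logic (ESL) of Knight and Maubert, what an agent observes and remembers is given by an arbitrary equivalence relation on histories. We determine on which models this logic is decidable, among all finite game structures with at least two actions whose relations are rational, that is, recognised by nondeterministic finite transducers. Neither synchrony nor perfect recall is assumed. The criterion is read off the graph that joins each history to its successors and to its equivalence classes. If this graph has bounded tree-width, the ESL theory of the model is decidable. Otherwise the graph has the infinite grid as a minor, and the theory is equivalent to second-order arithmetic. A single algorithm solves all the decidable cases. Which case holds is undecidable in general, but decidable in polynomial time for hierarchical observations with perfect recall, synchronous or not.

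## 1 Introduction

Strategy Logic (SL) [10, 19] quantifies explicitly over strategies, which lets it express equilibria and many other notions from game theory. On finite games with perfect information its model-checking problem is decidable. Agents in distributed systems, however, see only part of what happens, may fail to notice that time has passed, and may forget what they have seen. Most logics for such agents build one kind of observation and memory into their semantics.

Knight and Maubert [14] proposed to avoid this choice. In their Epistemic Strategy Logic (ESL), each agent has an arbitrary equivalence relation on histories, and quantifiers range over all strategies. That a strategy is *uniform*, i.e. plays the same action in indistinguishable histories, is expressed by a formula. They expected undecidability under perfect recall and left open on which structures the logic can be decided. As candidates they named hierarchical knowledge and recurring common knowledge of the state.

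Later work on logics of this strength has concentrated on finite memory and on synchronous perfect recall. In the latter setting, decidability is obtained by making actions public [4] or by restricting to hierarchical instances, which constrains the formulas [5, 18]. Without restrictions one can define the equal-level predicate, which gives undecidability [5]. More general relations have been studied for synthesis problems, where they are given by synchronous two-tape automata [6] or by arbitrary finite transducers [8]. The latter relations are called *rational*. They cover synchronous and asynchronous perfect recall, bounded recall, delayed observation, and memory that is erased by resets.

In this work we settle the question for all finite game structures with at least two actions and rational equivalence relations. As in [5, 18], strategies read whole histories. The *information graph* of a model is its tree of histories with one extra vertex for each equivalence class. We prove that there are only two possibilities (Theorem 1):

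- the information graph has bounded tree-width, and the ESL theory of the model is decidable;
- it has the infinite grid as a minor, and the theory is equivalent to second-order arithmetic.

Moreover, one algorithm terminates on exactly the models of the first kind. It therefore solves model checking on every such model on which any algorithm does.

That unbounded tree-width causes undecidability is essentially Seese's theorem [25]. Our contribution is the converse, together with the absence of intermediate cases. The converse fails in general, even for labelled trees. It is known for Cayley graphs and other highly symmetric graphs of bounded degree [20, 15], and for the domains of 1-safe Petri nets [9]. Information graphs need have neither symmetry nor bounded degree.

The main obstacle is that a transducer can be far more complicated than the relation it recognises. For instance, it may recognise the universal relation by guessing which of two words is longer and then comparing their lengths. Its runs then form a grid, although there is only one class. We replace runs by an invariant that determines the relation through a monadic second-order axiom, and whose cuts are small whenever those of the information graph are. Both halves of the theorem follow from these two properties. We use no canonical representatives of the kind studied by Johnson [13].

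Section 2 defines the models and the logic. Section 3 constructs the invariant, and Section 4 proves the dichotomy. In Section 5 we show that the criterion can be tested in polynomial time for hierarchical observations with perfect recall, and is undecidable in general. Section 6 concludes.

## 2 Preliminaries

Let $AP$, $Ag$ and $Act$ be finite non-empty sets of *atomic propositions*, *agents* and *actions*. We assume throughout that $|Act|\ge 2$. Let $\Sigma=Act^{Ag}$ be the set of *decisions*. A *history* is a word in $\Sigma^*$, a *play* is a word in $\Sigma^\omega$, and $\varepsilon$ is the empty word.

### 2.1 Game structures

A *transducer* has a finite set of states, an initial state, a set of final states, and transitions $(q,s,t,q')$ with $s,t\in\Sigma\cup\{\varepsilon\}$. We write $R_q$ for the set of pairs of words read along runs from $q$ to a final state. A relation is *rational* if it equals $R_\iota$ for the initial state $\iota$ of some transducer.

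**Definition 1.** A *rational model* is a tuple $\mathcal G=(S,\delta,s_0,\mu,(\sim_a)_{a\in Ag})$, where $S$ is a finite set of states, $\delta:S\times\Sigma\to S$ is a transition function, $s_0$ is the initial state, $\mu:S\to2^{AP}$ is a valuation, and each $\sim_a$ is an equivalence relation on $\Sigma^*$ given by a transducer.

We write $[u]_a$ for the $\sim_a$-class of $u$. The transducer of agent $a$ has state set $Q_a$ and initial state $\iota_a$, and $Q$ is the disjoint union of the sets $Q_a$.

**Definition 2.** The vertices of the *information graph* $I(\mathcal G)$ are the histories and the classes $[u]_a$, where classes of different agents count as different vertices. Each history $u$ is joined to $ud$ for every $d\in\Sigma$ (a *tree edge*), and to $[u]_a$ for every $a\in Ag$.

Histories have degree at most $\Delta=|\Sigma|+|Ag|+1$, while classes may have infinite degree.

### 2.2 Epistemic Strategy Logic

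State and path formulas of ESL are given by

$$\varphi::=p\mid p^a_\alpha\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\!\langle x\rangle\!\rangle\varphi\mid(a,x)\varphi\mid(a,?)\varphi\mid\mathbf E\psi\mid D_A\varphi,$$

$$\psi::=\varphi\mid\neg\psi\mid\psi\vee\psi\mid\mathbf X\psi\mid\psi\,\mathbf U\,\psi,$$

where $p\in AP$, $a\in Ag$, $\alpha\in Act$, $A\subseteq Ag$ and $x$ is a variable. We use the usual abbreviations $\mathbf A$, $\mathbf F$, $\mathbf G$, and write $K_a$ for $D_{\{a\}}$.

A *strategy* is a map $\Sigma^*\to Act$, and an *assignment* $\chi$ is a partial map from agents and variables to strategies. At a history $u$ and under an assignment $\chi$:

- $p$ holds if it labels the state reached by $u$, and $p^a_\alpha$ holds if $u$ ends with a decision $d$ such that $d(a)=\alpha$;
- $\langle\!\langle x\rangle\!\rangle\varphi$ holds if $\varphi$ holds under $\chi[x\mapsto\sigma]$ for some strategy $\sigma$;
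- $(a,x)\varphi$ holds if $\varphi$ holds under $\chi[a\mapsto\chi(x)]$, and $(a,?)\varphi$ holds if $\varphi$ holds once $a$ is removed from the domain of $\chi$;
- $\mathbf E\psi$ holds if $\psi$ holds at position $|u|$ of some play that extends $u$ and in which, from $u$ on, every agent in the domain of $\chi$ follows her strategy;
- $D_A\varphi$ holds if $\varphi$ holds under $\chi$ at every $v$ such that $u\sim_av$ for all $a\in A$.

Path formulas have their usual linear-time meaning, with $\chi$ unchanged. The *ESL theory* of $\mathcal G$ is the set of sentences true at $\varepsilon$ under the empty assignment.

Our presentation differs from [14] in that histories start in the initial state, and strategies read whole histories instead of being shifted along the play. This is the convention of [5, 18]. With it, the uniformity formula $\mathbf{AG}\bigvee_\alpha K_a\mathbf{AX}p^a_\alpha$ of [14] compares the choices of one strategy at related histories, as intended.

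### 2.3 Graphs and monadic logic

A *tree-decomposition* of a graph is a possibly infinite tree with a *bag* $V_t$ of vertices at each node $t$. Every edge must lie within some bag, and the bags containing any given vertex must form a non-empty subtree. For an edge $e=tt'$ of the tree we put $V_e=V_t\cap V_{t'}$. The tree-width is at most $k$ if there is a decomposition with bags of size at most $k+1$, and it is *bounded* if this holds for some $k\in\mathbb N$. The tree-width of a relational structure is that of its Gaifman graph.

We use four known results, where MSO stands for monadic second-order logic.

**(F1)** [21, 11, 25] Given $k$ and an MSO sentence, one can decide whether the sentence has a countable model of tree-width at most $k$. If it does, it has such a model that is MSO-interpretable in the infinite binary tree.

**(F2)** [22, 26] A graph of unbounded tree-width has every finite grid as a minor of a finite subgraph.

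**(F3)** [23, (2.6)], see also [1, Corollary 1.2]. A graph that does not have the grid $\mathbb N\times\mathbb N$ as a minor has a tree-decomposition into finite bags such that $\liminf|V_e|<\infty$ along every infinite path of the tree.

**(F4)** [17] Let a structure be obtained by gluing two pieces along a finite tuple of distinguished elements. Its MSO theory of quantifier rank $r$ is determined by the rank-$r$ theories of the pieces with their tuples. For a finite relational signature and tuples of bounded length, there are finitely many rank-$r$ theories.

Let $\mathcal H(\mathcal G)=(\Sigma^*,(\mathrm{succ}_d)_{d\in\Sigma},(\sim_a)_{a\in Ag})$, where $\mathrm{succ}_d$ relates $u$ to $ud$. MSO over $\mathcal H(\mathcal G)$ can quantify over sets of vertices and sets of edges of $I(\mathcal G)$. Indeed, a set of $\sim_a$-classes is coded by its union, a tree edge by its longer end, and an edge from $u$ to $[u]_a$ by $u$ and $a$.

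The following is the usual correspondence between quantified temporal logic and MSO [16].

**Proposition 1.** *Given $\mathcal G$, one can effectively translate ESL sentences into MSO sentences over $\mathcal H(\mathcal G)$ and back, preserving truth. The second translation produces prenex sentences without nested knowledge operators.*

*Proof.* A strategy is a partition of $\Sigma^*$ into $|Act|$ sets, and a play is the set of its prefixes. Atomic propositions define regular, hence MSO-definable, sets of histories. After renaming variables apart, the semantics can thus be written in MSO clause by clause, keeping track of the variable to which each agent is bound.

Conversely, write an MSO sentence in prenex form with set variables only. Its atoms are $X\subseteq Y$, "$ud\in Y$ for some $u\in X$", and "$u\sim_av$ for some $u\in X$ and $v\in Y$". Fix an agent $b$ and an action $\alpha$, and let a strategy code the set of histories where it plays $\alpha$. Every set has a code because $|Act|\ge2$. Put $\mathrm{in}(x)=(b,x)\mathbf{AX}p^b_\alpha$. At $\varepsilon$, with no agent bound, the three atoms are expressed by

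$$\mathbf{AG}(\mathrm{in}(x)\to\mathrm{in}(y)),\qquad \mathbf{EF}\Big(\mathrm{in}(x)\wedge\mathbf{EX}\big(\mathrm{in}(y)\wedge\textstyle\bigwedge_a p^a_{d(a)}\big)\Big),\qquad \mathbf{EF}(\mathrm{in}(x)\wedge\neg K_a\neg\mathrm{in}(y)).$$

Set quantifiers become strategy quantifiers. ∎

## 3 Axiomatising rational equivalences

We fix a rational model $\mathcal G$. In this section we extend its information graph so that the relations $\sim_a$ are determined by a single MSO sentence. We then show that the extension preserves small cuts.

### 3.1 Shortest representatives

Fix an agent $a$ and write $\sim$ for $\sim_a$. For words $u,z$ and an arbitrary language $L$, let

$$[uL]=\{w: w\sim ux\text{ for some }x\in L\},\qquad \mathrm{tr}(u,L,z)=\{x\in L: ux\sim z\}.$$

We say that $(u,z)$ is *tight for $L$* if $z$ is a word of minimal length in $[uL]$. The first lemma says that tight pairs leave few possible traces, because minimality determines how much of $z$ the transducer has left to read after $u$.

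**Lemma 1.** *Let $L\subseteq\Sigma^*$. As $(u,z)$ ranges over the pairs that are tight for $L$, the set $\mathrm{tr}(u,L,z)$ takes finitely many values. For fixed $z$ it takes at most $2^{|Q|}$ values.*

*Proof.* For $q\in Q_a$, let $\ell_q$ be the least length of a word $y$ such that $(x,y)\in R_q$ for some $x\in L$, or $\infty$ if there is none. This number does not depend on $u$ or $z$.

Let $(u,z)$ be tight. Whenever $\ell_q\le|z|$, write $z=t_qz_q$ with $|z_q|=\ell_q$. Let $Q'$ be the set of those $q$ that are reached from $\iota_a$ by a run reading $(u,t_q)$. We claim that

$$\mathrm{tr}(u,L,z)=\bigcup_{q\in Q'}\{x\in L:(x,z_q)\in R_q\}.$$

The inclusion from right to left follows by concatenating runs. Conversely, let $x\in L$ and $ux\sim z$. An accepting run on $(ux,z)$ reads some pair $(u,t)$, reaching a state $q$, and then reads $(x,y)$, where $z=ty$. Hence $|y|\ge\ell_q$. Choose $(x',y')\in R_q$ with $x'\in L$ and $|y'|=\ell_q$. Exchanging the second part of the run gives $ux'\sim ty'$, so $ty'\in[uL]$. By tightness $|ty'|\ge|ty|$. Therefore $|y|=\ell_q$, so $y=z_q$ and $q\in Q'$.

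The trace is thus determined by $Q'$ and the words $z_q$. These words have fixed lengths and are determined by $z$, which gives both statements. ∎

Let $\Pi(u,L)$ be the partition of $L$ in which $x$ and $x'$ share a block when $ux\sim ux'$. By iterating Lemma 1 we can control any fixed number of its blocks, uniformly in $u$.

**Lemma 2.** *For every $L$ and $k$ there is a finite family $\mathcal F(L,k)$ of non-empty subsets of $L$ such that, for every $u$, either all blocks or at least $k$ blocks of $\Pi(u,L)$ belong to $\mathcal F(L,k)$.*

*Proof.* We use induction on $k$, taking the empty family if $k=0$ or $L=\emptyset$. Otherwise, let $\mathcal Z$ be the finite family of traces from Lemma 1, and put

$$\mathcal F(L,k)=\mathcal Z\cup\bigcup_{Z\in\mathcal Z}\mathcal F(L\setminus Z,k-1).$$

Given $u$, choose $z$ of minimal length in $[uL]$. Then $Z=\mathrm{tr}(u,L,z)$ is a block of $\Pi(u,L)$ that lies in $\mathcal Z$, and the remaining blocks are those of $\Pi(u,L\setminus Z)$. ∎

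### 3.2 Invariants and frames

**Definition 3.** An *invariant for $a$* consists of maps $\kappa$ and $\lambda_q,\rho_q$ $(q\in Q_a)$, defined on $\Sigma^*$ and with arbitrary values, such that for all histories $u,v$:

1. $\lambda_{\iota_a}(\varepsilon)=\rho_{\iota_a}(\varepsilon)$;
2. if $\lambda_q(u)=\rho_q(v)$ and $(q,s,t,q')$ is a transition, then $\lambda_{q'}(us)=\rho_{q'}(vt)$;
3. if $\lambda_q(u)=\rho_q(v)$ and $q$ is final, then $\kappa(u)=\kappa(v)$.

By induction along a run, every invariant satisfies

$$\lambda_q(u)=\rho_q(v)\ \text{ and }\ (x,y)\in R_q\quad\Longrightarrow\quad\kappa(ux)=\kappa(vy).\tag{1}$$

In particular, $\kappa$ is constant on $\sim_a$-classes.

Conversely, let $c$ be any map that is constant on $\sim_a$-classes. Its *profiles* $\lambda^c_q(u)$ and $\rho^c_q(v)$, a two-tape form of Nerode's residuals, are the functions on $R_q$ given by

$$\lambda^c_q(u)(x,y)=c(ux),\qquad\rho^c_q(v)(x,y)=c(vy).$$

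Together with $c$ they form an invariant. Condition 1 holds because $R_{\iota_a}$ is $\sim_a$. Condition 2 holds because $(x,y)\in R_{q'}$ implies $(sx,ty)\in R_q$. Condition 3 holds because $(\varepsilon,\varepsilon)\in R_q$ for final $q$. Note also that pairing two invariants componentwise gives an invariant.

**Definition 4.** A *frame* is a countable structure made of a copy of the tree $(\Sigma^*,(\mathrm{succ}_d)_d)$, further elements called *hubs*, and maps $\kappa_a$ $(a\in Ag)$ and $\lambda_q,\rho_q$ $(q\in Q)$ from histories to hubs. The maps are represented as binary relations, and the maps $\kappa_a$ have pairwise disjoint images.

In the *canonical frame* $\mathfrak F$ we have $\kappa_a(u)=[u]_a$, and for $q\in Q_a$ the maps $\lambda_q,\rho_q$ give the profiles of $\kappa_a$. The hubs are the classes and the profiles that occur, with profiles for different states kept distinct.

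Let $N=2^{|Q|}+1$. We define $\mathrm{Ax}$ to be a sentence stating that the structure is a frame and that, for each agent $a$:

- **(Inv)** the maps $\kappa_a$ and $\lambda_q,\rho_q$ $(q\in Q_a)$ form an invariant for $a$;
- **(Min)** for all colourings $c:\Sigma^*\to\{0,1\}$ and $l_q,r_q:\Sigma^*\to\{0,\dots,N\}$, if the paired maps $(\kappa_a,c)$, $(\lambda_q,l_q)$, $(\rho_q,r_q)$ form an invariant for $a$, then $c$ is constant on each fibre of $\kappa_a$.

This is an MSO sentence over countable structures, computable from $\mathcal G$. The tree is MSO-axiomatisable up to isomorphism, Definition 3 is first-order, and a colouring is a finite tuple of sets.

Condition (Inv) makes each fibre of $\kappa_a$ a union of classes, and (Min) is meant to forbid proper unions. The point is that a bounded number of colours suffices for this.

**Proposition 2.** *The canonical frame satisfies $\mathrm{Ax}$. In every model of $\mathrm{Ax}$, we have $\kappa_a(u)=\kappa_a(v)$ if, and only if, $u\sim_av$.*

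*Proof.* We have seen that $\mathfrak F$ satisfies (Inv). It satisfies (Min) because the map $(\kappa_a,c)$ of any invariant is constant on classes.

Now take a model of $\mathrm{Ax}$, and suppose that a fibre $Y$ of $\kappa_a$ is a union of at least two classes. Let $z$ be a word of minimal length in $Y$, and let $c$ be the characteristic function of $[z]_a$. The maps $(\kappa_a,c)$, $(\lambda_q,\lambda^c_q)$, $(\rho_q,\rho^c_q)$ form an invariant. We show that the profiles in it can be replaced by colours.

Fix $q\in Q_a$ and a hub $h$, and put $U=\lambda_q^{-1}(h)$ and $V=\rho_q^{-1}(h)$. If one of these sets is empty, let $l_q$ be $0$ on $U$ and $r_q$ be $0$ on $V$. Otherwise pick $v_0\in V$. By (1), $\kappa_a(ux)=\kappa_a(v_0y)$ for all $u\in U$ and $(x,y)\in R_q$. Hence the language

$$L=\{x: ux\in Y\text{ and }(x,y)\in R_q\text{ for some }y\}$$

is the same for all $u\in U$.

Since $[z]_a\subseteq Y$, the profile $\lambda^c_q(u)$ is determined by $\mathrm{tr}(u,L,z)$. If this trace is non-empty, then $z\in[uL]\subseteq Y$, so $(u,z)$ is tight for $L$. By Lemma 1, $\lambda^c_q$ therefore takes at most $N$ values on $U$. Number them from $1$. For $u\in U$, let $l_q(u)$ be the number of $\lambda^c_q(u)$. For $v\in V$, let $r_q(v)$ be the number of $\rho^c_q(v)$ if it is one of these values, and $0$ otherwise.

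Do this for all $q$ and $h$. Whenever $\lambda_q(u)=\rho_q(v)$, we then have $l_q(u)=r_q(v)$ exactly when $\lambda^c_q(u)=\rho^c_q(v)$. Definition 3 uses the maps indexed by $q$ only through such equalities, so $(\kappa_a,c)$, $(\lambda_q,l_q)$, $(\rho_q,r_q)$ form an invariant. As $c$ is not constant on $Y$, this contradicts (Min). ∎

### 3.3 Cuts

Let $X\subseteq\Sigma^*$. A tree edge is *cut* by $X$ if exactly one of its ends is in $X$. A hub of $\mathfrak F$ is *split* by $X$ if it has neighbours both inside and outside $X$. We write $\|X\|$ for the number of cut edges and split classes, and $\|X\|^+$ for the number of cut edges and split hubs of all kinds.

**Proposition 3.** *For every $k$ there is $k^+$ such that $\|X\|\le k$ implies $\|X\|^+\le k^+$.*

*Proof.* It suffices to bound the number of split profiles for each state $q$. A profile is a function from $R_q$ to classes. Its fibres are the inverse images, under one of the two projections of $R_q$, of the blocks of a partition $\Pi(u,L)$, where $L$ is the image of that projection.

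By Lemma 2 there is thus a finite family $\mathcal K$ of non-empty subsets of $R_q$ such that every profile has all its fibres, or at least $k+1$ of them, in $\mathcal K$. Choose $m$ such that every member of $\mathcal K$ contains a *short* pair, meaning a pair of words of length at most $m$.

Let $\|X\|\le k$. Say that a history is *near the cut* if one of its extensions by at most $m$ letters lies on the other side of $X$. There are at most $km$ such histories, and they are adjacent to at most $2km$ profiles for $q$.

Let $h$ be any other split profile. It has neighbours $w\in X$ and $w'\notin X$, neither of them near the cut. For a short pair $(x,y)\in R_q$, the class $h(x,y)$ contains $wx$ or $wy$, which lie in $X$. It also contains $w'x$ or $w'y$, which lie outside $X$. So this class is split.

Consequently, on each of its fibres that belongs to $\mathcal K$, the value of $h$ is a split class. Distinct fibres have distinct values, so at most $k$ fibres of $h$ belong to $\mathcal K$. By the choice of $\mathcal K$, all of them do. Hence $h$ is described by a partial map from $\mathcal K$ to the split classes, which leaves at most $(k+1)^{|\mathcal K|}$ possibilities. ∎

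Tree-decompositions of the information graph supply sets to which this applies.

**Lemma 3.** *Let $e$ be an edge of a tree-decomposition of $I(\mathcal G)$. Suppose that every history in $X$ occurs in a bag on one given side of $e$, and every other history occurs in a bag on the other side. Then every path from $X$ to $\Sigma^*\setminus X$ meets $V_e$, and $\|X\|\le\Delta|V_e|$.*

*Proof.* The first claim is the usual separation property of tree-decompositions. It implies that each cut edge has an end in $V_e$, and that each split class is in $V_e$ or is adjacent to a history in $V_e$. Each vertex of $V_e$ accounts for at most $\Delta$ of these. ∎

## 4 The dichotomy

### 4.1 Bounded tree-width

The first half follows Courcelle's observation [11] that monadic properties can be decided over all structures of a given width at once. We need to know that $\mathrm{Ax}$ has a model among them.

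**Proposition 4.** *The sentence $\mathrm{Ax}$ has a model of bounded tree-width if, and only if, $I(\mathcal G)$ has bounded tree-width.*

*Proof.* By Proposition 2, the Gaifman graph of any model of $\mathrm{Ax}$ contains $I(\mathcal G)$. This gives one direction.

Conversely, take a decomposition of $I(\mathcal G)$ with bags of size at most $b$, over a countable tree $T$. Replace each node by an infinite path of copies, and attach its incident edges to different copies. We may then assume that $T$ has degree at most three, and that there is an injection $\tau:\Sigma^*\to T$ with $u\in V_{\tau(u)}$.

For an edge $e$ of $T$, let $X_e$ be the set of histories that $\tau$ sends to one chosen side of $e$. By Lemma 3, $\|X_e\|\le\Delta b$. By Proposition 3, $\|X_e\|^+\le k^+$ for some $k^+$ independent of $e$.

We define a decomposition of $\mathfrak F$ over $T$. Place a hub in all nodes of the least subtree that contains $\tau(u)$ for each of its neighbours $u$. Place a history $u$ in all nodes of the least subtree that contains $\tau(u)$ and $\tau(ud)$ for each $d\in\Sigma$. Every edge of $\mathfrak F$ then lies in a bag.

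Consider an element placed in a node $t$. If its subtree is $\{t\}$, it is the history $\tau^{-1}(t)$ or a hub adjacent to it. Otherwise its subtree contains an edge $e$ incident to $t$. The element is then a hub split by $X_e$, or the shorter end of a tree edge cut by $X_e$. Each bag thus has at most $1+|Ag|+2|Q|+3k^+$ elements. ∎

### 4.2 Unbounded tree-width

In general a graph may contain all finite grids as minors without containing the infinite one. We show that this cannot happen to an information graph. The proof replaces a piece of a structure by a smaller piece with the same theory, as in graph reduction [3]. Proposition 2 ensures that the result has the same information graph as before.

Call a finite set $W$ of histories *linked* if any two disjoint subsets $A,B\subseteq W$ are joined in $I(\mathcal G)$ by $\min(|A|,|B|)$ disjoint paths. This is expressed by one MSO formula, independent of $|W|$: some set of edges forms disjoint paths from $A$ to $B$ whose ends cover $A$ or cover $B$. An *$n$-witness* is a pair $(W,P)$, where $W$ is a linked set of $n$ histories and $P$ is a finite prefix-closed set of histories containing $W$.

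**Lemma 4.** *If $I(\mathcal G)$ has unbounded tree-width, there is an $n$-witness for every $n\geq 1$.*

*Proof.* By (F2), a finite subgraph has the $2n\times2n$ grid as a minor. Merge its branch sets in blocks of size $2\times2$. Since no two classes are adjacent, we obtain an $n\times n$ grid minor in which every branch set contains a history. Let $W$ contain one history from each branch set of the first row.

Let $A,B\subseteq W$ be disjoint. A set of fewer than $\min(|A|,|B|)$ vertices misses a whole row, the column of some member of $A$, and the column of some member of $B$. So it does not separate $A$ from $B$. By Menger's theorem $W$ is linked, and we take its prefix closure for $P$. ∎

**Proposition 5.** *If $I(\mathcal G)$ has unbounded tree-width, it has the grid $\mathbb N\times\mathbb N$ as a minor.*

*Proof.* For each $n$, choose an $n$-witness $(W_n,P_n)$ with $|P_n|$ minimal. Suppose that there is no such minor. Take a decomposition as in (F3), and choose a root.

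*A nested sequence of small cuts.* For a node $t$, let $X_t$ be the set of histories that occur only in bags of the subtree rooted at $t$. Call $t$ *heavy* if $\sup_n|W_n\cap X_t|=\infty$. The root is heavy.

The set $X_t\setminus V_t$ is the disjoint union of the sets $X_{t'}$, for the children $t'$ of $t$. Each of them is a union of components of the forest obtained by deleting $V_t$ from the tree $\Sigma^*$. This forest has finitely many components, so only finitely many $X_{t'}$ are non-empty. Every heavy node therefore has a heavy child.

We obtain an infinite path of heavy nodes, along which the sets $X_t$ decrease and have empty intersection. By (F3) there is $b$ such that infinitely many of these nodes are entered by an edge $e$ with $|V_e|\le b$. Using Lemma 3 and passing to a subsequence, we get sets $X_0\supseteq X_1\supseteq\cdots$ such that, for all $i$:

1. $\|X_i\|\le\Delta b$, and at most $b$ disjoint paths join $X_i$ to $\Sigma^*\setminus X_i$;
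2. $\sup_n|W_n\cap X_i|=\infty$;
3. $\varepsilon\notin X_i$, and $X_{i+1}$ contains no end of a tree edge cut by $X_i$.

By Proposition 3 there is $k^+$ with $\|X_i\|^+\le k^+$ for all $i$.

*Two pieces with the same theory.* Let $\theta$ be the conjunction of $\mathrm{Ax}$ with the MSO statement that $W$ is linked and that $P$ is a prefix-closed set of histories containing $W$. Let $r$ be its quantifier rank. Let $M$ be the number of rank-$r$ theories in this signature with at most $k^+$ distinguished elements, and put $J=M(b+1)$. None of these numbers depends on $n$.

By item 2, choose $n$ with $|W_n\cap X_J|>b$. Since $W_n$ is linked, item 1 gives $|W_n\setminus X_J|\le b$.

Let $\mathfrak A=(\mathfrak F,W_n,P_n)$. For $i\le J$, let $\mathfrak A_i$ be the substructure induced by $X_i$ and the hubs adjacent to $X_i$. Its *boundary* is a tuple listing the ends in $X_i$ of cut edges, and the split hubs. Only boundary elements of $\mathfrak A_i$ have neighbours outside $\mathfrak A_i$. So $\mathfrak A$ is obtained by gluing $\mathfrak A_i$ to a complementary piece along this tuple.

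Among the $J+1$ indices there are $i<j$ such that $\mathfrak A_i$ and $\mathfrak A_j$, with their boundaries, have the same rank-$r$ theory, and $|W_n\setminus X_i|=|W_n\setminus X_j|$. The second condition says that $X_i\setminus X_j$ contains no member of $W_n$.

However, $X_i\setminus X_j$ does contain a member of $P_n$. Indeed, take a history in $W_n\cap X_J$ and its shortest prefix that lies in $X_i$. This prefix belongs to $P_n$, and by item 3 it is an end of a cut edge and lies outside $X_j$.

*The contradiction.* Replace $\mathfrak A_i$ by $\mathfrak A_j$ in $\mathfrak A$. By (F4), the new structure satisfies $\theta$. By Proposition 2, the information graph defined in it is again $I(\mathcal G)$, up to an isomorphism that respects the tree of histories. Its set $W$ has $n$ elements, and its set $P$ has fewer elements than $P_n$. This is an $n$-witness that contradicts the minimality of $|P_n|$. ∎

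### 4.3 Model checking

We can now put the two halves together.

**Theorem 1.** *Let $\mathcal G$ be a finite game structure with at least two actions and rational equivalence relations. Exactly one of the following holds.*

*(a) $I(\mathcal G)$ has bounded tree-width, $\mathcal H(\mathcal G)$ is MSO-interpretable in the infinite binary tree, and the ESL theory of $\mathcal G$ is decidable.*

*(b) $I(\mathcal G)$ has the grid $\mathbb N\times\mathbb N$ as a minor, and the ESL theory of $\mathcal G$ is many-one equivalent to true second-order arithmetic. This already holds for prenex sentences without nested knowledge operators.*

*Moreover, there is one algorithm that takes such a structure and an ESL sentence, decides the sentence in case (a), and runs forever in case (b).*

*Proof.* By Proposition 5, one of the two conditions on $I(\mathcal G)$ holds. They exclude each other because the grid has unbounded tree-width.

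The algorithm uses (F1) to test, for $k=1,2,\dots$, whether $\mathrm{Ax}$ has a countable model of tree-width at most $k$. By Proposition 4, it finds such a $k$ exactly when $I(\mathcal G)$ has bounded tree-width. It then translates the given sentence into MSO by Proposition 1, restricts quantifiers to histories, and replaces $u\sim_av$ by $\kappa_a(u)=\kappa_a(v)$. Call the result $\varphi'$.

By Proposition 2, $\varphi'$ has in every model of $\mathrm{Ax}$ the truth value of the original sentence. So it suffices to test whether $\mathrm{Ax}\wedge\varphi'$ has a countable model of tree-width at most $k$. Interpretability follows from the second part of (F1), since $\mathcal H(\mathcal G)$ is definable in every model of $\mathrm{Ax}$.

Now suppose that the infinite grid is a minor of $I(\mathcal G)$. Let $E$ consist of the edges within branch sets, together with one edge for each grid edge. For $i,j\in\mathbb Z/3\mathbb Z$, let $U_{ij}$ be the union of the branch sets whose coordinates are congruent to $(i,j)$. The branch sets are the components of the sets $U_{ij}$ under $E$, and the indices determine the direction of each grid edge.

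Thus $\mathbb N\times\mathbb N$ with its two successor relations is MSO-interpretable in $\mathcal H(\mathcal G)$ with parameters $E,U_{ij}$. This structure is characterised up to isomorphism by an MSO sentence $\gamma$. A sentence therefore holds in it exactly when some choice of parameters interprets a model of both that sentence and $\gamma$.

Subsets of the grid are binary relations on $\mathbb N$, and quantification over these defines addition and multiplication from the successor. So second-order arithmetic reduces to the MSO theory of $\mathcal H(\mathcal G)$, and by Proposition 1 to the stated fragment of ESL. The converse reduction holds because $\mathcal H(\mathcal G)$ is a computable structure. ∎

The classification is unchanged if uniformity is built into the quantifiers as in [5], provided that the perfect-information quantifier is kept.

**Corollary 1.** *The dichotomy of Theorem 1 between decidability and second-order arithmetic also holds when the operators $D_A$ are replaced by quantifiers over $\sim_a$-uniform strategies, one for each agent $a$, and the rest of the syntax is kept.*

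*Proof.* Uniformity is MSO-definable. Conversely, no member of $X$ is $\sim_a$-related to a member of $Y$ exactly when some $\sim_a$-uniform strategy codes a superset of $X$ that is disjoint from $Y$. So the translations to and from MSO still exist. ∎

**Remark.** Transitivity is essential for decidability. Let $\Sigma=\{0,1,\bar0,\bar1\}$. Let the morphism $g$ erase the barred letters, and let $h$ erase the unbarred letters and remove the bars. Relate all pairs of words except $(w0,w1)$ and $(w1,w0)$ with $g(w)=h(w)$. This relation is reflexive and symmetric. It is rational because the conditions $u\ne v$ and $g(u)\ne h(v)$ are.

In MSO it adds to the tree only the unary predicate $\{w:g(w)=h(w)\}$, so the structure is no more than a labelled tree. Yet its theory is undecidable: an instance $(u_i,v_i)_i$ of Post's correspondence problem has a solution exactly when this predicate meets the regular language $\{u_i\bar v_i\}_i^+$.

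## 5 Recognising the decidable models

Relations of finite index, such as those of memoryless agents, contribute finitely many vertices and do not affect the criterion. We now consider the hierarchical structures suggested in [14], and then the general case.

### 5.1 Hierarchical observations

Let $Ag=\{1,\dots,n\}$, and give agent $i$ an observation function $o_i:S\times\Sigma\to O_i\cup\{\varepsilon\}$, with $O_i$ finite. Her *view* $f_i(u)$ is the concatenation of her observations along $u$. She has *perfect recall* if $u\sim_iv$ means $f_i(u)=f_i(v)$. This relation is rational, and it is synchronous when $o_i$ never takes the value $\varepsilon$. The observations are *hierarchical* if $o_{i+1}=h_i\circ o_i$ for some maps $h_i$ with $h_i(\varepsilon)=\varepsilon$.

A history is an *entry* for agent $i$ if it is empty or if its last step gives her an observation in $O_i$. It is *live* for her if its extensions have infinitely many views.

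**Theorem 2.** *Let $\mathcal G$ have hierarchical observations and perfect recall. Case (a) of Theorem 1 holds if, and only if, for each agent the number of live entries in a class is bounded. This can be tested in polynomial time from the tables of $\delta$ and the $o_i$.*

*Proof.* Suppose that the number is unbounded for some agent. For every $m$, some class then contains $m$ live entries that end in the same state. None of them is a prefix of another. Extend them all by one word that produces $m$ further observations. We get $m$ disjoint paths, all adjacent to the same $m$ classes. So $K_{m,m}$ is a minor of $I(\mathcal G)$ for every $m$, and the tree-width is unbounded.

Conversely, suppose that the numbers are bounded. Let $f_0$ be the identity, let $T_i$ be the tree $f_i(\Sigma^*)$, and let $\pi_i:T_{i-1}\to T_i$ satisfy $f_i=\pi_i\circ f_{i-1}$. Let $I_i$ consist of $T_i$ and the classes of agents $i+1,\dots,n$, each class being joined to the images under $f_i$ of its members. Then $I_0=I(\mathcal G)$ and $I_n$ is a tree. We show that bounded tree-width passes from $I_i$ to $I_{i-1}$.

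Define entries and live nodes of $T_{i-1}$ as above, with $\pi_i$ as the view. Suppose that a node $w$ has a descendant $w'$ with $|\pi_i(w')|>|\pi_i(w)|+|S|$. Take a history in $f_{i-1}^{-1}(w')$, and let $u$ be its shortest prefix with $f_{i-1}(u)=w$. After $u$, this history traverses a cycle of $\mathcal G$ on which agent $i$ observes something. So $u$ is live for her, and $w$ is live. If $w$ is an entry, so is $u$. This has two consequences:

- each node of $T_i$ is the image of boundedly many live entries of $T_{i-1}$;
- below a node that is not live, the length of the image under $\pi_i$ grows by at most $|S|$.

Call the root and the live entries of $T_{i-1}$ *anchors*. For $v\in T_i$, let $B(v)$ contain the anchors mapped to $v$ or to a child of $v$. Let it also contain the classes of agents $i,\dots,n$ determined by $v$ and by its descendants at distance at most $|S|+1$. These sets have bounded size.

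In each bag of a bounded decomposition of $I_i$, replace every $v\in T_i$ by $B(v)$. Each anchor or class now occupies the bags that met a certain connected subset of $I_i$, and these bags form a subtree. Every edge of $I_{i-1}$ between two anchors, or between an anchor and a class, lies within some $B(v)$.

Deleting the anchors from $T_{i-1}$ leaves a forest. Each of its components hangs below an anchor $w$, and by the second consequence all its outside neighbours in $I_{i-1}$ lie in $B(\pi_i(w))$. Take a decomposition of the component with bags of size at most two, add $B(\pi_i(w))$ to all its bags, and attach it to a bag that contains this set. Doing so for all components yields a bounded decomposition of $I_{i-1}$.

Finally, the live entries with a given view correspond to the accepting runs on that view of an automaton with $\varepsilon$-transitions, obtained by labelling the transitions of $\mathcal G$ with $o_i$. The condition says that this automaton is finitely ambiguous. It fails if an $\varepsilon$-cycle lies on an accepting run, and otherwise it can be tested in polynomial time [27, 2]. ∎

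For example, take a single state, an agent who sees all decisions, and a second agent who sees only her own actions. The observations are hierarchical and the state is always common knowledge, which is stronger than the recurrence condition of [7]. Still, the second agent has unboundedly many live entries per class. So the two conditions suggested in [14] allow case (b) even when combined.

For an asynchronous example, fix two decisions $0$ and $1$, and let every history outside $0^*\cup1^*$ lead to a sink where nothing is observed. Agent 1 hears a tick at each step of $0^\omega$ and at every second step of $1^\omega$. If agent 2 observes nothing, Theorem 2 gives case (a). Suppose instead that agent 2 hears a tick at each step of both plays. Then $0^m\sim_11^{2m}\sim_20^{2m}$, so doubling on $0^*$ is MSO-definable. The theory is undecidable [24], and hence we are in case (b).

### 5.2 The general case

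The failure of our algorithm to halt in case (b) cannot be replaced by a rejection of the model.

**Theorem 3.** *It is undecidable which case of Theorem 1 holds, even for one agent whose relation is recognised by a letter-to-letter transducer and has classes of size at most two.*

*Proof.* Gillibert [12] proved that it is undecidable whether an automorphism $g$ of a tree $A^*$, given by a Mealy machine, has finite order. Take one agent, one state and $Act=A\uplus\{\sharp,\flat\}$. Let the classes be the pairs $\{u\sharp,g(u)\flat\}$ for $u\in A^*$, and singletons otherwise.

The parents of the elements of an orbit of $g$ form an orbit, so the orbits are arranged in a tree. For an orbit $O$, let $\widehat O$ consist of $O$, the histories $u\sharp$ and $u\flat$ for $u\in O$, and the classes of these histories. The sets $\widehat O$ are connected and pairwise disjoint.

If $g$ has finite order, the orbits have bounded size. Give each orbit $O$ the bag formed by $\widehat O$ and its parent orbit. The rest of the information graph consists of trees attached at single vertices, so the tree-width is bounded.

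If $g$ has infinite order, the orbits have unbounded size. An orbit is at most $|A|$ times as large as its parent. So for every $m$ there is a descending chain of $m$ consecutive orbits, each of size at least $m$. Each element of the first has a descendant in the last, which gives $m$ disjoint tree paths that meet all $m$ sets $\widehat O$.

The unions of one path and one set $\widehat O$ are connected and intersect pairwise. In any tree-decomposition some bag therefore meets them all, and such a bag has at least $m$ vertices. Hence the tree-width is unbounded. ∎

## 6 Conclusion

On finite game structures with at least two actions and rational equivalence relations, the decidability of ESL depends only on the tree-width of the information graph. When the logic is decidable, the agents' information can be interpreted in the binary tree. When it is not, the logic has the full complexity of second-order arithmetic. No assumption on time or memory is needed for either statement.

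These results concern the full logic, and smaller logics have different boundaries. For instance, hierarchical synthesis remains decidable on many models of case (b) [5]. We have not classified the logic in which every quantifier is restricted to uniform strategies, nor the one-goal and Boolean-goal fragments mentioned in [14]. It would also be useful to extend the effective test of Theorem 2 to natural classes of agents with imperfect recall.

## References

[1] S. Albrechtsen, R. W. Jacobs, P. Knappe & M. Pitz (2024): *Linked tree-decompositions into finite parts*. arXiv:2405.06753.

[2] C. Allauzen, M. Mohri & A. Rastogi (2008): *General algorithms for testing the ambiguity of finite automata*. DLT.

[3] S. Arnborg, B. Courcelle, A. Proskurowski & D. Seese (1993): *An algebraic theory of graph reduction*. J. ACM 40.

[4] F. Belardinelli, A. Lomuscio, A. Murano & S. Rubin (2017): *Verification of broadcasting multi-agent systems against an epistemic strategy logic*. IJCAI.

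[5] R. Berthon, B. Maubert, A. Murano, S. Rubin & M. Y. Vardi (2021): *Strategy Logic with imperfect information*. ACM Trans. Comput. Log. 22.

[6] D. Berwanger & L. Doyen (2020): *Observation and distinction: representing information in infinite games*. STACS.

[7] D. Berwanger & A. B. Mathew (2017): *Infinite games with finite knowledge gaps*. Inf. Comput. 254.

[8] L. Bozzelli, B. Maubert & S. Pinchinat (2015): *Uniform strategies, rational relations and jumping automata*. Inf. Comput. 242.

[9] J. Chalopin & V. Chepoi (2019): *1-safe Petri nets and special cube complexes: equivalence and applications*. ACM Trans. Comput. Log. 20.

[10] K. Chatterjee, T. A. Henzinger & N. Piterman (2010): *Strategy logic*. Inf. Comput. 208.

[11] B. Courcelle (1989): *The monadic second-order logic of graphs II: infinite graphs of bounded width*. Math. Systems Theory 21.

[12] P. Gillibert (2018): *An automaton group with undecidable order and Engel problems*. J. Algebra 497.

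[13] J. H. Johnson (1986): *Rational equivalence relations*. Theor. Comput. Sci. 47.

[14] S. Knight & B. Maubert (2015): *Dealing with imperfect information in Strategy Logic*. Strategic Reasoning (SR 2015); arXiv, 2019.

[15] D. Kuske & M. Lohrey (2005): *Logical aspects of Cayley-graphs: the group case*. Ann. Pure Appl. Logic 131.

[16] F. Laroussinie & N. Markey (2014): *Quantified CTL: expressiveness and complexity*. Log. Methods Comput. Sci. 10.

[17] J. A. Makowsky (2004): *Algorithmic uses of the Feferman–Vaught theorem*. Ann. Pure Appl. Logic 126.

[18] B. Maubert & A. Murano (2018): *Reasoning about knowledge and strategies under hierarchical information*. KR.

[19] F. Mogavero, A. Murano, G. Perelli & M. Y. Vardi (2014): *Reasoning about strategies: on the model-checking problem*. ACM Trans. Comput. Log. 15.

[20] D. E. Muller & P. E. Schupp (1985): *The theory of ends, pushdown automata, and second-order logic*. Theor. Comput. Sci. 37.

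[21] M. O. Rabin (1972): *Automata on Infinite Objects and Church's Problem*. American Mathematical Society.

[22] N. Robertson & P. D. Seymour (1986): *Graph minors V: excluding a planar graph*. J. Combin. Theory Ser. B 41.

[23] N. Robertson, P. D. Seymour & R. Thomas (1995): *Excluding infinite clique minors*. Mem. Amer. Math. Soc. 118.

[24] R. M. Robinson (1958): *Restricted set-theoretical definitions in arithmetic*. Proc. Amer. Math. Soc. 9.

[25] D. Seese (1991): *The structure of the models of decidable monadic theories of graphs*. Ann. Pure Appl. Logic 53.

[26] C. Thomassen (1989): *Configurations in graphs of large minimum degree, connectivity, or chromatic number*. Ann. New York Acad. Sci. 555.

[27] A. Weber & H. Seidl (1991): *On the degree of ambiguity of finite automata*. Theor. Comput. Sci. 88.
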